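# When Can Sharp Bounds Be Estimated at the Parametric Rate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value of a linear program (LP) can be discontinuous in its estimated coefficients. It nevertheless admits a pointwise $\sqrt n$-consistent estimator, exact Gaussian inference, and a uniform guarantee against overestimation (Voronin, 2025). We give necessary and sufficient conditions for guarantees of this kind, for arbitrary functionals of a mean and arbitrary estimators. In any separable Banach space, pointwise $\sqrt n$-consistency is attainable if and only if the functional is Lipschitz on each of countably many closed sets covering the parameter space. In finite dimensions, limit laws under local alternatives are attainable if and only if the pieces can be taken directionally differentiable. Asymptotic linearity is attainable if and only if they can be taken differentiable. Whenever such limit laws are attainable, sample splitting delivers exact Gaussian inference, even if no asymptotically linear estimator exists. Finally, a bounded semialgebraic functional on a compact set admits a $\sqrt n$-consistent estimator with the one-sided guarantee if and only if it is the value of an LP with Lipschitz coefficients.

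## 1 Introduction

A sharp bound is usually a known function $T$ of population moments $\mu=\mathbb E[W]$. A leading case is the LP value
$$T(\mu)=\min\{p'\theta:\ \theta\in\Theta,\ M\theta\ge c\},\qquad \mu=\mathrm{vec}(M,c).\tag{1}$$
This function is discontinuous and cannot be estimated uniformly consistently. Voronin (2025) nevertheless constructs an estimator that is $\sqrt n$-consistent at every fixed distribution. He also obtains Gaussian intervals with exact pointwise coverage and a uniform bound on overestimation. Under his $\delta$-condition, which defines nested classes that exhaust the model, the estimator is uniformly consistent.

The standard impossibility theorems concern regular or locally uniform procedures. They neither explain these findings nor say how far they extend. We ask which functions $T$ admit such guarantees when every estimator is allowed.

Our first result concerns rates. A pointwise $\sqrt n$-consistent estimator exists if and only if $T$ has a finite *condition number*, meaning a function $K$ such that
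$$|T(x)-T(y)|\le \max\{K(x),K(y)\}\,\|x-y\|\quad\text{for all }x,y.$$
Equivalently, $T$ is Lipschitz on each of countably many closed pieces. A $\delta$-condition therefore exists whenever pointwise $\sqrt n$-consistency is possible. The result covers infinite-dimensional moments, set-valued targets and slower rates.

Our second result is a converse to the delta method in finite dimensions. If some estimator has limit laws under local alternatives at every parameter value, then $T$ is piecewise directionally differentiable. If some estimator is everywhere asymptotically linear, then $T$ is piecewise differentiable. Both conditions are also sufficient. Selecting a piece and plugging in, of which the selection of binding constraints in an LP is an instance, thus succeeds whenever any method does.

Our third result shows that non-Gaussian limits can always be avoided in this setting. If limit laws are attainable at all, an explicit split-sample estimator has an asymptotically standard normal $t$-statistic. Asymptotic linearity is more demanding. It is impossible when the kinks of $T$ are dense, as they can be for intersection bounds with infinitely many terms.

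Finally, a $\sqrt n$-consistent estimator can be protected uniformly against overestimation exactly when $T$ is calm. In moment inequality models, calmness means that a finite penalty is exact. For semialgebraic bounds, we show that calmness at every point forces the form (1), with coefficients that are Lipschitz functions of the moments. Within that class, the LP structure is necessary as well as sufficient.

### Relationship to literature

Chernozhukov, Hong and Tamer (2007) derive rates for set estimators from a polynomial minorant condition, and Kaido, Molinari and Stoye (2022) relate such conditions to constraint qualifications. For LPs, Voronin (2025), Goff and Mbakop (2025) and Budanova and Mbakop (2026) dispense with constraint qualifications in their pointwise results. The last paper obtains intervals of length $O_p(n^{-1/2})$ whenever the value is finite. These are sufficient conditions for particular procedures.

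Le Cam and Schwartz (1960) characterize consistent estimability, without rates. Donoho and Liu (1991) relate minimax rates to moduli of continuity. Van der Vaart (1991) and Hirano and Porter (2012) derive differentiability from regularity or local unbiasedness, neither of which we assume. Ritov and Bickel (1990) give functionals for which no pointwise rate is attainable. Category arguments appear in the study of superefficiency and the bootstrap (Le Cam, 1953; Putter and van Zwet, 1996). To our knowledge, the equivalences in Theorems 1, 2 and 5, and Theorem 3 in this generality, are new.

Several ingredients are known. The two-point inequality defining $K$ is that of Hajłasz (1996). The sufficiency part of Theorem 2 combines Hodges-type selection with the directional delta method (Shapiro, 1991; Dümbgen, 1993; Fang and Santos, 2019). Its necessity part borrows the idea of working on cones above a closed set from harmonic analysis (Stein, 1970). Splitting the sample gives Gaussian inference for maxima in Luedtke and van der Laan (2018) and for LPs in Voronin (2025). Liu, Bunea and Niles-Weed (2025) use extrapolation to debias LP solutions. Theorem 4 applies the logic of one-sided inference in Donoho (1988), and the link between calmness and exact penalties is due to Burke (1991).

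Section 2 gives the setup and examples. Section 3 treats pointwise estimation and inference, and Section 4 treats uniform guarantees. Proofs are in the Appendix.

## Notation

$P^n$ is the law of an i.i.d. sample of size $n$, and $d_{TV}$ is total variation distance. Weak convergence is denoted by $\Rightarrow$. We write $a^+=\max\{a,0\}$ and $[a]_L=\max\{-L,\min\{a,L\}\}$. The value of a linear functional $g$ at $h$ is $g[h]$. Closed sets are closed in the ambient space. Estimators are measurable and may be randomized.

## 2 Setup

We observe i.i.d. $W_1,\dots,W_n$ with law $P$, mean $\mu=\mu(P)$ and sample mean $\hat\mu_n$. The target is $T(\mu)$, where $T$ is a known function on a nonempty set $\mathcal M$.

**Assumption 1.** i) $W$ takes values in a separable Banach space $\mathbb B$; ii) $\mathcal M\subseteq\mathbb B$ is a countable union of closed sets; iii) the model $\mathcal P$ consists of all laws with $\mathbb E\|W\|^2<\infty$, $\mu(P)\in\mathcal M$ and
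$$\sigma(P)\equiv\sup_n\sqrt n\,\mathbb E\|\hat\mu_n-\mu(P)\|<\infty .$$

We maintain Assumption 1 except in Propositions 1 and 2, which allow general models. Part ii) covers open, closed and semialgebraic sets. In a Hilbert space, $\sigma(P)<\infty$ follows from the finite second moment. When $\mathbb B=\mathbb R^m$, we call $\{N(x,I):x\in\mathcal M\}$ the *Gaussian submodel*.

**Example 1 (Linear programs).** Let $\Theta$ be a known polytope and let $\mathcal M$ collect the coefficients for which (1) is feasible. Let $\lambda(x)$ be an optimal multiplier on $M\theta\ge c$ at $x\in\mathcal M$. Evaluating the Lagrangian for $x$ at a solution for $y$ gives
$$T(y)\ge T(x)-K(x)\|x-y\|,\qquad K(x)=\|\lambda(x)\|\max_{\theta\in\Theta}(1+\|\theta\|^2)^{1/2}.\tag{2}$$

**Example 2 (Moment inequalities).** Let $\Theta\subset\mathbb R^d$ be compact and $\mathbb B=C(\Theta)^q$, with the supremum norm. Put $T(x)=\min\{p'\theta:\theta\in\Theta,\ x(\theta)\ge0\}$ on the closed set $\mathcal M$ of feasible moment functions.

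**Example 3 (Dense singularities).** Let $a_1,a_2,\dots$ enumerate the rationals in $\mathcal M=[0,1]$, and put
$$T_\varphi(x)=\sum_j2^{-j}\varphi(x-a_j),$$
where $\varphi$ is Lipschitz and differentiable away from zero. Then $T_\varphi$ is Lipschitz. By dominated convergence, the sum without its $j$th term is differentiable at $a_j$. For $\varphi(t)=|t|$, the function $T_\varphi$ is convex. It is then an intersection bound, that is, a supremum of countably many affine functions.

## 3 Estimation and Inference

### 3.1 Attainable rates

In this subsection, $T$ takes values in a separable metric space $(\mathbb T,\rho)$. This includes identified sets under the Hausdorff distance.

Fix a continuous, concave, strictly increasing function $\omega$ with $\omega(0)=0$, and let $r_n=\omega(n^{-1/2})$. The parametric rate corresponds to $\omega(t)=t$. We call $T$ *$\omega$-Lipschitz* on a set if $\rho(T(x),T(y))\le L\,\omega(\|x-y\|)$ there, for some finite $L$.

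**Definition 1 (Condition number).** A condition number for $T$ is a function $K:\mathcal M\to\{1,2,\dots\}$ such that
$$\rho(T(x),T(y))\le\max\{K(x),K(y)\}\,\omega(\|x-y\|)\quad\text{for all }x,y\in\mathcal M.$$

Given $K$, fix a sequence in $\mathcal M$ that contains a dense subset of each set $\{K\le k\}$. Let $\tilde\mu_n$ be its first element at which
$$K(x)+\sqrt n\,\|x-\hat\mu_n\|\tag{3}$$
is within one of the infimum over the sequence.

**Theorem 1.** *The following are equivalent.*

*i) Some estimator satisfies $\rho(\hat T_n,T(\mu(P)))=O_P(r_n)$ at every $P\in\mathcal P$.*

*ii) $T$ has a condition number.*

*iii) $\mathcal M$ is a countable union of closed sets on each of which $T$ is $\omega$-Lipschitz.*

*iv) Every nonempty closed $F\subseteq\mathcal M$ meets an open ball $B$ such that $T$ is $\omega$-Lipschitz on $F\cap B$.*

*Under ii), in every sample,*
$$\rho(T(\tilde\mu_n),T(\mu))\le 2\big(K(\mu)+\sqrt n\|\hat\mu_n-\mu\|+1\big)^2r_n.\tag{4}$$
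*If $\mathbb B=\mathbb R^m$, the equivalence remains true when i) is required only on the Gaussian submodel.*

By (4), the rate is uniform over each class $\{P:K(\mu(P))\le1/\delta,\ \sigma(P)\le1/\delta\}$. These classes exhaust $\mathcal P$ as $\delta\downarrow0$.

The difficulty in proving necessity is that the constant in $O_P(r_n)$ depends on the whole law, whereas $K$ may depend only on its mean. We use Baire's theorem to find a ball of laws that share one constant. Small contaminations within that ball then move the mean in any direction.

**Example 1 (cont'd).** Apply (2) in both directions and round $K$ up to a positive integer. This gives a condition number for $\omega(t)=t$, so (4) recovers the pointwise $\sqrt n$-estimability of LP values.

**Example 2 (cont'd).** Take $\Theta=[0,1]$ and $p=q=1$. Let $F$ be the closed set of concave nondecreasing functions with $x(1)=0$. Any $x\in F$ is the limit, as $\eta\downarrow0$, of
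$$x_\eta(\theta)=x(\min\{\theta,1-\eta\})-x(1-\eta).$$
Here $x_\eta\in F$ and $T(x_\eta)\le1-\eta$. For every $\varepsilon>0$, the function $x_\eta(\theta)+\varepsilon(\theta-1)$ also lies in $F$, and its bound is one. Hence iv) fails for every $\omega$.

Any sequence tending to zero is $O(r_n)$ for some $\omega$. Thus *no estimator has any pointwise rate*, even with one concave inequality and a scalar parameter.

The role of nested classes is not special to functionals of a mean.

**Proposition 1.** *Let $\mathcal Q$ be any set of laws on any sample space, and let $T:\mathcal Q\to\mathbb T$. Some estimator has error $O_P(r_n)$ at every $P\in\mathcal Q$ if and only if $\mathcal Q$ is the union of an increasing sequence of classes, on each of which some estimator has error $O_P(r_n)$ uniformly.*

### 3.2 Attainable limit laws

From now on $T$ is real-valued and $\omega(t)=t$. A function $S:\mathbb B\to\mathbb R$ is *directionally differentiable* at $x$, in the sense of Hadamard, if there is a function $S'_x:\mathbb B\to\mathbb R$ such that
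$$\frac{S(x+t_ih_i)-S(x)}{t_i}\to S'_x(h)\quad\text{whenever }t_i\downarrow0,\ h_i\to h.$$
Then $S$ is continuous at $x$, $S'_x$ is continuous, and the convergence is uniform on compact sets. We call $S$ *differentiable* at $x$ if $S'_x$ is also linear.

**Definition 2.** $T$ is *piecewise (directionally) differentiable* if $\mathcal M=\bigcup_{j\ge1}F_j$ for closed sets $F_j$, and $T=T_j$ on $F_j$ for Borel functions $T_j:\mathbb B\to\mathbb R$ that are (directionally) differentiable at every point of $F_j$.

**Definition 3.** Let $\mathbb B=\mathbb R^m$. An estimator has *local limit laws* at $x$ if, for each $h\in\mathbb R^m$, $\sqrt n(\hat T_n-T(x))$ converges weakly under $N(x+h/\sqrt n,I)^n$.

The limits may depend on $h$ in any way, so Definition 3 does not impose regularity. By Le Cam's third lemma, it holds whenever $\sqrt n(\hat T_n-T(x))$ and $\sqrt n(\hat\mu_n-x)$ converge jointly under $N(x,I)^n$.

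An estimator is *asymptotically linear* at $P$ if its error is $n^{-1}\sum_i\psi_P(W_i)+o_P(n^{-1/2})$ for a mean-zero $\psi_P\in L^2(P)$.

Given pieces $F_j$, let $\hat\jmath$ be the first $j$ with $\mathrm{dist}(\hat\mu_n,F_j)\le n^{-1/4}$. Set $\hat\jmath=1$ if there is none.

**Theorem 2.** *Let $\mathbb B=\mathbb R^m$.*

*a) Some estimator has local limit laws at every $x\in\mathcal M$ if and only if $T$ is piecewise directionally differentiable.*

*b) Some estimator is asymptotically linear throughout the Gaussian submodel if and only if $T$ is piecewise differentiable.*

*In either case, at every $P\in\mathcal P$, with $j$ the first index such that $\mu\in F_j$,*
$$\sqrt n\big(T_{\hat\jmath}(\hat\mu_n)-T(\mu)\big)=(T_j)'_\mu\big(\sqrt n(\hat\mu_n-\mu)\big)+o_P(1).\tag{5}$$

The proof constructs the functions $T_j$ from the estimator. We record its median at every Gaussian mean and every sample size. We then add up the changes in that median as the sample size grows, truncating each change at a multiple of the sampling error. The sum equals $T$ on a closed set where the estimator is uniformly accurate, and it inherits a derivative from the limit laws.

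**Example 1 (cont'd).** A semialgebraic function is $C^1$ on each of finitely many $C^1$ manifolds partitioning its domain (van den Dries, 1998, Chapter 7). Covering these manifolds by compact subsets of charts shows that it is piecewise differentiable. Part b) therefore applies to (1).

**Example 3 (cont'd).** By Baire's theorem, one of the pieces $F_j$ must contain an open interval. For $\varphi(t)=t\sin\log|t|$, with $\varphi(0)=0$, no estimator has local limit laws everywhere, although the plug-in estimator is $\sqrt n$-consistent. For $\varphi(t)=|t|$, the plug-in estimator has local limit laws everywhere, but no estimator is everywhere asymptotically linear. The three classes in Theorems 1 and 2 are therefore distinct.

The obstruction to asymptotic linearity persists in nonparametric models. A *linear path* through $P$ is a family $dP_t=(1+tf)\,dP$, with $f$ bounded and mean-zero, that lies in the model for small $|t|$.

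**Proposition 2.** *Let $\mathcal Q$ be a set of laws that is closed in total variation. Suppose $\hat T_n$ is $\sqrt n$-consistent for $T(P)$ at every $P\in\mathcal Q$. There is a dense, relatively open $\mathcal O\subseteq\mathcal Q$ with the following property. If $\hat T_n$ is asymptotically linear at $P\in\mathcal O$, then along every linear path through $P$,*
$$\frac{d}{dt}T(P_t)\Big|_{t=0}=\mathbb E_P[\psi_Pf].$$

**Example 4 (Threshold rules).** Let $\mathcal Q$ contain all laws of $(X,Y)\in\mathbb R\times\{-1,1\}$. The best welfare of a threshold rule is $T(P)=\sup_a\mathbb E[Y\mathbf 1\{X\le a\}]$. Its plug-in estimator is uniformly $\sqrt n$-consistent.

Fix $P$ and $\varepsilon>0$. Choose a non-atom of $X$ that is within $\varepsilon$ of optimal, and an interval around it of probability below $\varepsilon$. Delete the mass on that interval. Place masses $4\varepsilon$ at points $a_1<a_2<a_3<a_4$ in it, with $Y=1,-1,1,-1$, and renormalize.

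The supremum is now attained on $[a_1,a_2)\cup[a_3,a_4)$, with a strict gap elsewhere. Moving a small mass $t$, of either sign, from $a_4$ to $a_3$ changes $T$ by $t^+$. Kinks are thus dense in $\mathcal Q$. By Proposition 2, *no estimator is asymptotically linear at every law*. Unlike the impossibility in Hirano and Porter (2012), this one is not avoided by giving up regularity.

### 3.3 Inference

We now show that piecewise directional differentiability suffices for Gaussian inference. Let $u_1,u_2,\dots$ be linearly independent unit vectors with dense span, forming a basis if $\mathbb B=\mathbb R^m$. Let $U=\sum_i2^{-i}\xi_iu_i$, where the $\xi_i$ are i.i.d. with a $C^1$ density supported in $[-1,1]$.

Split the sample into folds of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, with means $\hat\mu^{(1)}$ and $\hat\mu^{(2)}$. Select $\hat\jmath$ using $\hat\mu^{(1)}$, and smooth the selected function by $S_s(y)=\mathbb E_U\,T_{\hat\jmath}(y+sU)$. With $b=n^{-1/2}$, define
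$$\hat g=\int_1^2\frac{2}{v^2}\,\nabla S_{vb}(\hat\mu^{(1)})\,dv,\qquad
\breve T=2S_b(\hat\mu^{(1)})-S_{2b}(\hat\mu^{(1)})+\hat g[\hat\mu^{(2)}-\hat\mu^{(1)}].\tag{6}$$
Both are set to zero if undefined, an event whose probability vanishes. Let $\hat\tau^2$ be the sample variance of $\hat g[W_i]$ in the second fold.

**Theorem 3.** *Let $T$ be piecewise directionally differentiable and $P\in\mathcal P$. If $\mathbb B$ is infinite-dimensional, suppose also that each $T_j$ is Lipschitz and that $\sqrt n(\hat\mu_n-\mu)$ is tight. Then $\|\hat g\|=O_P(1)$ and*
$$\breve T-T(\mu)=\hat g[\hat\mu^{(2)}-\mu]+o_P(n^{-1/2}).\tag{7}$$
*Let $\zeta\sim N(0,1)$ be independent of the data. For every $\tau_0>0$, and also for $\tau_0=0$ if $1/\hat\tau=O_P(1)$,*
$$\frac{\sqrt{n_2}\,(\breve T-T(\mu))+\tau_0\zeta}{(\hat\tau^2+\tau_0^2)^{1/2}}\Rightarrow N(0,1).$$

The reason is geometric. Near $\mu$, the graph of a directionally differentiable function resembles a cone with apex $(\mu,T(\mu))$. Every tangent plane of a cone passes through its apex, and so does any average of tangent planes. Formula (6) computes such an average from the first fold and evaluates it at the second. The location of the apex need not be estimated. The same identity underlies the nonsmooth Newton method of Qi and Sun (1993).

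**Remark 1.** By Theorems 2 and 3, in finite dimensions the existence of any estimator with local limit laws everywhere implies the existence of Wald intervals with exact pointwise coverage and length $O_P(n^{-1/2})$. If a single function $T_j$ suffices, no selection is needed, and (6) involves no slowly varying tuning sequence.

**Remark 2.** The coverage statement is pointwise. It does not assert uniform coverage near kinks or near the boundaries of the pieces.

## 4 Uniform Asymptotic Theory

### 4.1 One-sided validity

Throughout this section, $T$ is bounded. Let $\mathcal P_\sigma=\{P\in\mathcal P:\sigma(P)\le\sigma\}$. We call an estimator *one-sided valid* if, for every $\sigma<\infty$,
$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_\sigma}P\big[\sqrt n(\hat T_n-T(\mu(P)))>C\big]=0.$$
This is the guarantee in Voronin (2025), without its slowly diverging factor.

**Definition 4.** $T$ is *calm* at $x$ if, for some $C<\infty$, $T(y)\ge T(x)-C\|y-x\|$ for all $y\in\mathcal M$.

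**Theorem 4.** *Fix $P_0\in\mathcal P$ with mean $\mu_0$. The following are equivalent.*

*i) Some one-sided valid estimator is $\sqrt n$-consistent at $P_0$.*

*ii) For some $\alpha\in(0,1)$ and $\sigma>\sigma(P_0)$, a lower confidence bound $L_n$ has asymptotic coverage at least $1-\alpha$ uniformly over $\mathcal P_\sigma$ and satisfies $(T(\mu_0)-L_n)^+=O_{P_0}(n^{-1/2})$.*

*iii) $T$ is calm at $\mu_0$.*

*The Moreau envelope $\hat T^\circ_n=\inf_{x\in\mathcal M}\{T(x)+\sqrt n\|x-\hat\mu_n\|^2\}$ satisfies i) simultaneously at all $P_0$ for which iii) holds.*

**Example 2 (cont'd).** Let $\nu(\theta)=\max_j(-\mu_{0j}(\theta))^+$. Calmness at $\mu_0$ is equivalent to the existence of $w<\infty$ such that
$$T(\mu_0)=\min_{\theta\in\Theta}\{p'\theta+w\nu(\theta)\}.$$
For necessity, relax every inequality by the constant $\nu(\theta)$. For sufficiency, note that $\nu(\theta)\le\|y-\mu_0\|$ whenever $\theta$ is feasible for $y$. Exactness of a finite penalty is therefore the weakest condition under which a uniformly valid bound can have $n^{-1/2}$ excess length.

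### 4.2 Necessity of the LP form

Calmness is not implied by the conditions of Section 3. The bound $\min\{\theta:\theta^2\le x\}=-\sqrt x$ on $[0,1]$ is piecewise differentiable, but it is not calm at zero. By (2), LP values are always calm. The next result is a converse.

**Theorem 5.** *Let $\mathcal M\subset\mathbb R^m$ be compact, and let $T:\mathcal M\to\mathbb R$ be bounded and semialgebraic. The following are equivalent.*

*i) Some one-sided valid estimator is $\sqrt n$-consistent at every $P\in\mathcal P$.*

*ii) $T$ is calm at every point of $\mathcal M$.*

*iii) There are a vector $p$, a compact box $\Theta$ and Lipschitz maps $M(\cdot)$, $c(\cdot)$ such that*
$$T(x)=\min\{p'\theta:\ \theta\in\Theta,\ M(x)\theta\ge c(x)\}\quad\text{for all }x\in\mathcal M.$$

*The maps can be chosen affine if and only if, in addition, $T$ is a rational function on each set of a finite semialgebraic partition of $\mathcal M$.*

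The original model need not be linear or convex. If its bound is semialgebraic and admits these guarantees, it has an exact finite LP representation with $\sqrt n$-estimable coefficients. We make no claim about the size of that representation.

**Remark 3.** For any closed semialgebraic $A\subseteq\mathcal M$, the function $-\mathbf 1_A$ is calm and takes two values. It is therefore the value of an LP with affine coefficients. Inference on LP values thus includes the problem of testing an arbitrary closed semialgebraic hypothesis about a mean in $\mathcal M$.

## Appendix A: Estimation

Concavity gives $\omega(at)\le\max\{1,a\}\omega(t)$. We also use the bound
$$d_{TV}\big(N(x,I)^n,N(y,I)^n\big)\le\sqrt n\,\|x-y\|/2.\tag{8}$$

**Lemma 1.** *Let $\mathcal Q$ be any set of laws, and suppose $\rho(\hat T_n,T(P))=O_P(r_n)$ at every $P\in\mathcal Q$. Define*
$$\mathcal Q_k=\{P\in\mathcal Q:\ P^n[\rho(\hat T_n,T(P))>kr_n]\le1/8\ \text{ for all }n\ge k\}.$$
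*Then $\mathcal Q_k\uparrow\mathcal Q$, and:*

*a) if $P,Q\in\mathcal Q_k$, $n\ge k$ and $d_{TV}(P^n,Q^n)\le1/2$, then $\rho(T(P),T(Q))\le2kr_n$;*

*b) $\mathcal Q_k$ is relatively closed in $\mathcal Q$ under $d_{TV}$.*

*Proof.* The first claim follows from the definition of $O_P$.

For a), consider the events that $\hat T_n$ is within $kr_n$ of $T(P)$ and of $T(Q)$. Their $P^n$-probabilities are at least $7/8$ and $3/8$, so they intersect.

For b), let $P_i\in\mathcal Q_k$ converge to $P\in\mathcal Q$. All these laws lie in one $\mathcal Q_{k'}$. Applying a) there, for each fixed $n\ge k'$, shows that $T(P_i)\to T(P)$. For $n\ge k$ and $\varepsilon>0$, it follows that
$$P^n[\rho(\hat T_n,T(P))>kr_n+\varepsilon]\le\liminf_iP_i^n[\rho(\hat T_n,T(P_i))>kr_n]\le1/8.$$
Let $\varepsilon\downarrow0$. ∎

For a law $P$ with mean $x$, a point $y$ and $\varepsilon\in(0,1]$, define the contaminated law
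$$P[y,\varepsilon]=(1-\varepsilon)P+\varepsilon\,\delta_{x+(y-x)/\varepsilon}.\tag{9}$$
It has mean $y$, and $d_{TV}(P^n,P[y,\varepsilon]^n)\le n\varepsilon$.

### A.1 Proof of Theorem 1

**Step 1: ii) implies i).** Put $R=K(\mu)+\sqrt n\|\hat\mu_n-\mu\|+1$. By density, (3) is at most $R$ at $\tilde\mu_n$. Hence $K(\tilde\mu_n)\le R$ and $\|\tilde\mu_n-\mu\|\le2R/\sqrt n$. Definition 1 bounds the error by $R\,\omega(2R/\sqrt n)\le2R^2r_n$. This is (4), and $R=O_P(1)$.

**Step 2: i) implies iv).** Fix a nonempty closed $F\subseteq\mathcal M$. For a discrete signed measure $\gamma$ on $\mathbb B$, let
$$N(\gamma)=\sum_w|\gamma\{w\}|^{1/2}(1+\|w\|).$$
Let $\mathcal D$ be the set of discrete laws with $N(P)<\infty$ and mean in $F$. It contains the point masses on $F$. Every $P\in\mathcal D$ satisfies $\mathbb E\|W\|^2\le N(P)^2$. Bounding the error in each empirical frequency gives $\sigma(P)\le N(P)$. Thus $\mathcal D\subseteq\mathcal P$.

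The metric $N(P-Q)$ dominates both $d_{TV}(P,Q)$ and $\|\mu(P)-\mu(Q)\|$. A Cauchy sequence in $\mathcal D$ converges atom by atom, and hence in this metric by Fatou's lemma. Its limit is a law with mean in $F$. So $\mathcal D$ is complete.

Apply Lemma 1 with $\mathcal Q=\mathcal D$. By Baire's theorem, there are $k$, $\eta>0$ and $P_0\in\mathcal D$ such that
$$P\in\mathcal D,\quad N(P-P_0)<\eta\quad\Longrightarrow\quad P\in\mathcal Q_k.$$
For $P\in\mathcal D$ with mean $x$, we have $1+\|x\|\le N(P)$. Therefore
$$N(P[y,\varepsilon]-P)\le2\sqrt\varepsilon\,N(P)+\|y-x\|/\sqrt\varepsilon.\tag{10}$$

Let $B$ be a small ball centered at $x_0=\mu(P_0)$. Take distinct $x,y\in F\cap B$ and put $t=\|x-y\|$. Define
$$P=P_0[x,\|x-x_0\|],\qquad n=\lfloor(\eta/(6t))^2\rfloor,\qquad Q=P[y,1/(2n)],$$
with $P=P_0$ if $x=x_0$. If the radius of $B$ is small enough, then for all such pairs $n\ge k$, and (10) gives
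$$N(P-P_0)<\frac\eta3,\qquad N(Q-P)\le\frac{2(N(P_0)+\eta)}{\sqrt{2n}}+\frac{\sqrt2\,\eta}{6}<\frac{2\eta}3 .$$
Thus $P,Q\in\mathcal Q_k$ and $d_{TV}(P^n,Q^n)\le1/2$. Since $n^{-1/2}\le12t/\eta$, Lemma 1a) yields
$$\rho(T(x),T(y))\le2k\max\{1,12/\eta\}\,\omega(t).$$

If i) holds only on the Gaussian submodel, apply Lemma 1 to that submodel. The closed sets $\{x\in F:N(x,I)\in\mathcal Q_k\}$ cover $F$. By Baire's theorem, one of them contains a nonempty set $F\cap B$. Shrink $B$ and use (8) and Lemma 1a) with $n=\lfloor\|x-y\|^{-2}\rfloor$.

**Step 3: iv) implies iii).** By Assumption 1, it suffices to cover a closed set $C\subseteq\mathcal M$. Call a set *good* if it is contained in a countable union of closed subsets of $C$ on each of which $T$ is $\omega$-Lipschitz.

Let $O$ be the union of all open sets whose intersection with $C$ is good. By separability, $O\cap C$ is good. Suppose $F=C\setminus O$ is nonempty. By iv), there is a ball $B$ centered in $F$ such that $T$ is $\omega$-Lipschitz on $F\cap\overline B$. Then $B\cap C$ is good, so $B\subseteq O$. This is a contradiction.

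**Step 4: iii) implies ii).** Split the closed pieces $F_j$ so that each is bounded. Then $T$ is bounded on each. Define
$$A_k=\bigcup_{j\le k}\{x\in F_j:\ \mathrm{dist}(x,F_i)\ge1/k\text{ for all }i<j\}.$$
The sets in this union are at distance at least $1/k$ from each other. Hence $T$ is $\omega$-Lipschitz on $A_k$, with a constant $L_k$ that we take to be a positive integer increasing in $k$. Since the pieces are closed, $A_k\uparrow\mathcal M$. Put $K(x)=L_k$ for the first $k$ with $x\in A_k$. ∎

### A.2 Proof of Proposition 1

We show that the following condition implies both statements: there are classes $\mathcal Q_k\uparrow\mathcal Q$, constants $C_k$, and for each $k$ an estimator whose error exceeds $C_kr_n$ with probability at most $1/4$, for all $P\in\mathcal Q_k$ and $n\ge C_k$. Each statement implies this condition, the first by Lemma 1. The construction combines majority voting with the method of Lepski (1990).

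Split the sample into $8k$ blocks of size $\lfloor n/(8k)\rfloor$ and apply the $k$th estimator to each. Put $\varepsilon=C_kr_{\lfloor n/(8k)\rfloor}$. Let $\hat T^k$ be the first block estimate that is within $2\varepsilon$ of more than half of the block estimates, or the first block estimate if there is none.

For large $n$, Hoeffding's inequality shows that on $\mathcal Q_k$ more than half of the blocks have error at most $\varepsilon$ with probability at least $1-e^{-k}$. On that event, $\hat T^k$ has error at most $3\varepsilon\le12\sqrt k\,C_kr_n$. So there are increasing constants $D_k$ and $N_k\to\infty$ such that
$$\sup_{P\in\mathcal Q_k}P^n[\rho(\hat T^k,T(P))>D_kr_n]\le e^{-k}\quad\text{for }n\ge N_k.$$

Let $J_n=\max\{k:N_k\le n\}$. Let $\hat k$ be the least $k\le J_n$ such that $\rho(\hat T^k,\hat T^j)\le2D_jr_n$ for all $j\in[k,J_n]$.

Fix $k\le J_n$ and $P\in\mathcal Q_k$. With probability at least $1-2e^{-k}$, every $\hat T^j$ with $j\in[k,J_n]$ has error at most $D_jr_n$. Then $\hat k\le k$, and $\hat T^{\hat k}$ has error at most $3D_kr_n$. The classes are nested and $k$ is arbitrary, so this single estimator has error $O_P(r_n)$ uniformly on each class. ∎

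## Appendix B: Limit Laws and Inference

### B.1 Proof of Theorem 2

**Step 1: sufficiency.** Let $j$ be the first index with $\mu\in F_j$. The earlier pieces are at positive distance from $\mu$, so $\hat\jmath=j$ with probability tending to one. Directional differentiability and tightness give (5). Contiguity then gives local limit laws. If the derivative is linear, (5) is asymptotic linearity.

**Step 2: medians.** Suppose $\hat T_n$ has local limit laws $L_{x,h}$ at every $x\in\mathcal M$. For $y\in\mathbb R^m$ and $s\in(0,1]$, put $n=\lceil s^{-2}\rceil$. Let $H(y,s)$ be the median of $\hat T_n+s\zeta$ under $N(y,I)^n$, where $\zeta$ is an independent standard normal.

For fixed $n$, the distribution function of this variable is strictly increasing and jointly continuous in its argument and $(y,s)$. Hence $H$ is well defined, Borel and locally bounded.

Let $f_x(h)$ be the unique median of $L_{x,h}*N(0,1)$. By (8) and the convergence of medians,
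$$\frac{H(x+s_ih_i,s_i)-T(x)}{s_i}\to f_x(h)\quad\text{whenever }x\in\mathcal M,\ s_i\downarrow0,\ h_i\to h.\tag{11}$$

**Step 3: a bound on cones.** The estimator is $\sqrt n$-consistent on the Gaussian submodel, so Lemma 1 applies. Thus $\mathcal M$ is a countable union of closed sets $F$, each satisfying $\{N(x,I):x\in F\}\subseteq\mathcal Q_k$ for some $k$. Fix one such $F$ and its $k$.

Let $x\in F$, $s\le k^{-1/2}$ and $\|y-x\|\le s/8$. By (8), the event $|\hat T_n-T(x)|>ks$ has probability at most $1/4$ under $N(y,I)^n$. Also $\Pr[|\zeta|>2]<1/8$. Therefore
$$|H(y,s)-T(x)|\le(k+2)s.\tag{12}$$

**Step 4: the extension.** Put $L=3(k+2)$ and $s_0=k^{-1/2}/2$. Define a Borel function on $\mathbb R^m$ by
$$T_F(y)=\frac1{\log2}\left\{\int_{s_0}^{2s_0}H(y,s)\frac{ds}s+\int_0^{s_0}\big[H(y,s)-H(y,2s)\big]_{Ls}\frac{ds}s\right\}.$$
The second integral is finite because of the truncation.

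Let $x\in F$, $t\le s_0$ and $\|y-x\|\le t/8$. By (12), the truncation is inactive for $s\in[t,s_0]$. That part of the integral telescopes, leaving
$$T_F(y)-T(x)=\frac1{\log2}\left\{\int_t^{2t}\big(H(y,s)-T(x)\big)\frac{ds}s+\int_0^t\big[H(y,s)-H(y,2s)\big]_{Ls}\frac{ds}s\right\}.\tag{13}$$
The right side is $O(t)$. Taking $y=x$ and $t\downarrow0$ shows that $T_F=T$ on $F$.

**Step 5: the derivative.** Let $t_i\downarrow0$ and $h_i\to h$ with $\|h\|<1/8$. In (13), take $y=x+t_ih_i$ and $t=t_i$, and substitute $s=t_iv$. After division by $t_i$, the two integrands with respect to $dv$ are bounded by $k+2$ and $L$. By (11) and dominated convergence,
$$\frac{T_F(x+t_ih_i)-T_F(x)}{t_i}\to\frac1{\log2}\left\{\int_1^2f_x(h/v)\,dv+\int_0^1\big[f_x(h/v)-2f_x(h/(2v))\big]_L\,dv\right\}.\tag{14}$$
For a general $h$, write $t_ih_i=(at_i)(h_i/a)$ with $a$ large. Thus $T_F$ is directionally differentiable at every $x\in F$, which proves a).

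For b), suppose $\hat T_n$ is asymptotically linear at $N(x,I)$ with influence function $\psi$. Le Cam's third lemma gives $L_{x,h}=N(g'h,\mathbb E\psi^2)$, where $g=\mathbb E[\psi(W)(W-x)]$. Hence $f_x(h)=g'h$. The second integrand in (14) vanishes and the limit equals $g'h$. So $T_F$ is differentiable at $x$. ∎

### B.2 Proof of Proposition 2

The model is complete under $d_{TV}$. By Lemma 1 and Baire's theorem, the union $\mathcal O$ of the relative interiors of the sets $\mathcal Q_k$ is dense and open.

Let $P$ be interior to $\mathcal Q_k$, with $\hat T_n$ asymptotically linear at $P$. Fix a linear path, a number $R>0$, and a sequence $t_i\to0$ of constant sign. Put $n_i=\lfloor R^2/t_i^2\rfloor$, so that $\sqrt{n_i}\,t_i\to\pm R$.

Let $m_i$ be a median of $\hat T_{n_i}$ under $P_{t_i}^{n_i}$. Le Cam's third lemma gives
$$\sqrt{n_i}\,(m_i-T(P))\to\pm R\,\mathbb E_P[\psi_Pf].$$
Eventually $P_{t_i}\in\mathcal Q_k$, so $|m_i-T(P_{t_i})|\le k/\sqrt{n_i}$. It follows that
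$$\limsup_i\left|\frac{T(P_{t_i})-T(P)}{t_i}-\mathbb E_P[\psi_Pf]\right|\le\frac kR .$$
Let $R\to\infty$. ∎

### B.3 Proof of Theorem 3

With probability tending to one, $\hat\jmath$ is the first $j$ with $\mu\in F_j$. We work on that event. Write $f=(T_j)'_\mu$ and
$$f_s(h)=\frac{T_j(\mu+sh)-T(\mu)}s,\qquad\phi_s(h)=\mathbb Ef_s(h+U),\qquad\phi(h)=\mathbb Ef(h+U).$$

**Step 1: convergence after smoothing.** The support of $U$ is compact, so $\phi_s\to\phi$ uniformly on compact sets as $s\downarrow0$. Let $\pi$ be the density of $\xi_i$, and let $U_{-i}=U-2^{-i}\xi_iu_i$. The derivative along $u_i$ is
$$\partial_i\phi_s(h)=-2^i\int\pi'(a)\,\mathbb Ef_s(h+2^{-i}au_i+U_{-i})\,da,$$
and likewise for $\phi$. Hence $\partial_i\phi_s\to\partial_i\phi$ uniformly on compact sets.

In finite dimensions, $T_j$ is bounded near $\mu$. On any bounded set, $\phi$ and $\phi_s$ for small $s$ are therefore $C^1$, and the gradients converge uniformly.

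In infinite dimensions, $\phi_s$ and $\phi$ share the Lipschitz constant of $T_j$. Their partial derivatives are continuous, so their directional derivatives exist and are linear on the span of the $u_i$. By density, both are Gateaux differentiable everywhere, with derivative norms bounded by that constant.

In either case, $\|\nabla\phi_s(h)\|$ is eventually bounded and $\nabla\phi_s(h)[z]\to\nabla\phi(h)[z]$, uniformly for $h$ and $z$ in compact sets.

**Step 2: cancellation of the bias.** Put $z=(\hat\mu^{(1)}-\mu)/b$, which is tight. Then
$$S_{vb}(\hat\mu^{(1)})=T(\mu)+vb\,\phi_{vb}(z/v),\qquad\nabla S_{vb}(\hat\mu^{(1)})=\nabla\phi_{vb}(z/v).$$
In particular, $\|\hat g\|=O_P(1)$. Substituting into (6) gives
$$\frac{\breve T-T(\mu)-\hat g[\hat\mu^{(2)}-\mu]}b=2\phi_b(z)-2\phi_{2b}(z/2)-\int_1^2\frac2{v^2}\nabla\phi_{vb}(z/v)[z]\,dv.$$
By Step 1, the right side converges, uniformly for $z$ in compact sets, to
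$$2\phi(z)-2\phi(z/2)+2\int_1^2\frac d{dv}\phi(z/v)\,dv=0.$$
This proves (7).

**Step 3: studentization.** Condition on the first fold and restrict to $\|\hat g\|\le C$. The second-fold variables $\hat g[W_i-\mu]$ are i.i.d. and centered. They are dominated by $C\|W_i-\mu\|$, which is square integrable.

Let $\tau^2$ be their conditional variance. Lindeberg's theorem approximates the conditional law of $\sqrt{n_2}\,\hat g[\hat\mu^{(2)}-\mu]$ by $N(0,\tau^2)$, uniformly over $\|\hat g\|\le C$. Uniform integrability of the squares gives $\hat\tau^2-\tau^2=o_P(1)$.

Under either condition on $\tau_0$, the denominator in the theorem is bounded away from zero in probability. Combine these facts with (7) and let $C\to\infty$. ∎

## Appendix C: Uniform Theory

### C.1 Proof of Theorem 4

**Step 1: iii) implies i).** Let $Z_n=\sqrt n\|\hat\mu_n-\mu\|$. Taking $x=\mu$ in the infimum gives $\sqrt n(\hat T^\circ_n-T(\mu))\le Z_n^2$. One-sided validity follows from Markov's inequality. If $T$ is calm at $\mu$ with constant $C$, then
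$$\sqrt n(\hat T^\circ_n-T(\mu))\ge-CZ_n+\inf_{t\ge0}(t^2-Ct)=-CZ_n-C^2/4.$$

**Step 2: i) implies ii).** Subtract a sufficiently large multiple of $n^{-1/2}$ from the estimator.

**Step 3: ii) implies iii).** We first show that
$$\sigma(P_0[y,\varepsilon])\le\sigma(P_0)+\|y-\mu_0\|/\sqrt\varepsilon.\tag{15}$$
A centered draw from (9) can be written as
$$(1-D)(W-\mu_0)+(D-\varepsilon)(y-\mu_0)/\varepsilon,$$
where $W\sim P_0$ and $D$ is an independent Bernoulli variable with mean $\varepsilon$. Conditionally on the $D_i$, the first part contributes a sum of at most $n$ centered draws from $P_0$. The second part is bounded using the binomial variance. This gives (15).

Put $\beta=(1-\alpha)/4$ and $c_0=\sqrt\beta\,(\sigma-\sigma(P_0))$. Choose $C>0$ so that, for large $n$, the event $\{L_n\ge T(\mu_0)-C/\sqrt n\}$ has $P_0^n$-probability at least $1-\beta$.

Let $y\in\mathcal M$ satisfy $\|y-\mu_0\|\le c_0/\sqrt n$. By (15), $Q=P_0[y,\beta/n]$ belongs to $\mathcal P_\sigma$. Under $Q^n$, the preceding event has probability at least $1-2\beta$. For large $n$, uniformly in $y$, the event $\{L_n\le T(y)\}$ has probability at least $1-\alpha-\beta=3\beta$. The two events intersect, so $T(y)\ge T(\mu_0)-C/\sqrt n$.

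For $y\ne\mu_0$ near $\mu_0$, take $n=\lfloor c_0^2/\|y-\mu_0\|^2\rfloor$. This proves the calmness inequality in a neighborhood of $\mu_0$. Boundedness of $T$ extends it to $\mathcal M$. ∎

### C.2 Proof of Theorem 5

We use the Tarski–Seidenberg theorem and three further facts.

- **(F1)** The domain of a semialgebraic function has a finite partition into locally closed semialgebraic sets on each of which the function is continuous (van den Dries, 1998, Chapter 3).
- **(F2)** A semialgebraic function on $(0,\infty)$ is $O(t^{-N})$ as $t\downarrow0$, for some integer $N\ge1$ (Bochnak, Coste and Roy, 1998, Section 2.6).
- **(F3)** Let $f_1,\dots,f_r$ generate the ideal of a nonempty real algebraic set $Z\subseteq\mathbb R^m$, and let $k$ be the maximal rank of their Jacobian on $Z$. The points of $Z$ with rank $k$ form a manifold of dimension $m-k$ (Whitney, 1957).

**Lemma 2.** *Let $G$ be a continuous semialgebraic function on a compact set. Let $R\ge0$ be semialgebraic and locally bounded on $\{G\ne0\}$. Then $|G|^NR$ is bounded for some integer $N\ge1$.*

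*Proof.* By compactness, $\sup\{R(x):|G(x)|\ge t\}$ is finite for every $t>0$, where the supremum of the empty set is taken to be zero. It is a semialgebraic function of $t$. Apply (F2). ∎

**Lemma 3.** *Every semialgebraic set is a finite union of sets*
$$S=\{f_1=\dots=f_r=0,\ g_1>0,\dots,g_l>0\},$$
*with polynomials $f_i$ and $g_j$, having the following property. For each $x\in S$ there is $A<\infty$ such that every $y$ near $x$ is within $A\sum_i|f_i(y)|$ of a point of $S$.*

*Proof.* A semialgebraic set is a finite union of sets $Z\cap\{g_1>0,\dots,g_l>0\}$ with $Z$ algebraic. Take $f_i$ and $k$ as in (F3). Let $\Delta$ be the sum of the squared $k\times k$ minors of the Jacobian, with $\Delta=1$ if $k=0$.

At a point of $Z\cap\{\Delta>0\}$, some $k$ of the $f_i$ have independent gradients. Their zero set is locally a manifold of dimension $m-k$ containing $Z$. By (F3), it coincides with $Z$ near that point. The implicit function theorem gives the error bound.

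Add $\Delta>0$ to the inequalities, and repeat the argument on the proper algebraic subset $Z\cap\{\Delta=0\}$. The process terminates because decreasing chains of algebraic sets stabilize. ∎

We now prove the theorem. Theorem 4 shows that i) and ii) are equivalent. Inequality (2), composed with the Lipschitz coefficient maps, shows that iii) implies ii).

Assume ii), and choose $B$ with $|T|\le B$. The smallest calmness constant $C(x)\ge0$ is a finite semialgebraic function on $\mathcal M$.

**Step 1: Lipschitz coefficients.** Use (F1) to partition $\mathcal M$ into locally closed sets $S$ on which $C$ is continuous. Let
$$d_S(x)=\min\{1,\mathrm{dist}(x,\overline S\setminus S)\},$$
with $d_S=1$ if $S$ is closed. This function is positive on $S$. Lemma 2, applied on $\overline S$, gives $N$ and $A$ such that $a_S=d_S^N$ satisfies $a_SC\le A$ on $S$.

The function $a_S$ is nonnegative and $N$-Lipschitz. For $x\in S$ and $y\in\mathcal M$,
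$$a_S(y)T(y)-a_S(x)T(x)=a_S(x)\big(T(y)-T(x)\big)+\big(a_S(y)-a_S(x)\big)T(y)\ge-(A+NB)\|y-x\|.$$
Consequently, the Lipschitz function
$$b_S(x)=\inf_{y\in\mathcal M}\{a_S(y)T(y)+(A+NB)\|x-y\|\}$$
satisfies $b_S\le a_ST$ on $\mathcal M$, with equality on $S$. It follows that
$$T(x)=\min\{\theta\in[-B,B]:\ a_S(x)\theta\ge b_S(x)\text{ for every }S\}.$$
Indeed, $\theta=T(x)$ is feasible, and the constraint for the set $S$ containing $x$ excludes every smaller value. This proves iii).

**Step 2: polynomial coefficients.** Suppose also that $T$ is rational on each set of a finite semialgebraic partition. By (F1) and Lemma 3, $\mathcal M$ is a finite union of sets $S$ as in that lemma, on each of which $C$ is continuous and $T=\varphi/\chi$ for polynomials with $\chi\ne0$.

Fix $S$ and include $\chi^2$ among its polynomials $g_j$. Put
$$G=\prod_jg_j,\qquad e=\sum_i|f_i|+\sum_j(-g_j)^+.$$
On $\Omega=\{x\in\mathcal M:G(x)\ne0\}$, we have $\chi\ne0$, and $e$ vanishes exactly on $S$. Define $R=(\varphi/\chi-T)^+/e$ on $\Omega\setminus S$ and $R=0$ on $S$.

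We claim that $R$ is locally bounded on $\Omega$. This is clear near points where $e>0$. Near a point of $S$, Lemma 3 associates with each $y\in\Omega$ a point $y'\in S$ such that $\|y-y'\|\le Ae(y)$. Calmness at $y'$ gives
$$\frac\varphi\chi(y)-T(y)\le\frac\varphi\chi(y)-\frac\varphi\chi(y')+C(y')\|y-y'\|.$$
The right side is $O(e(y))$, because $\varphi/\chi$ is locally Lipschitz and $C$ is continuous on $S$. This proves the claim.

By Lemma 2, $G^{2N}R\le A_S$ on $\Omega$ for some $N\ge1$ and $A_S>0$. The functions $a_S=G^{2N}$ and $b_S=G^{2N}\varphi/\chi$ are polynomials that vanish where $G=0$. Therefore
$$a_ST\ge b_S-A_Se\quad\text{on }\mathcal M,$$
with equality and $a_S>0$ on $S$.

Finally, $-e(x)$ is the minimum of $\sum_iu_if_i(x)+\sum_jv_jg_j(x)$ over $u_i\in[-1,1]$ and $v_j\in[0,1]$. Introduce a separate copy of these variables for each $S$. Then $T(x)$ is the minimum of $\theta\in[-B,B]$ subject to
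$$a_S(x)\theta\ge b_S(x)+A_S\Big(\sum_iu_if_i(x)+\sum_jv_jg_j(x)\Big)\quad\text{for every }S.$$

**Step 3: affine coefficients.** Add a decision variable constrained to equal one. Every term in the preceding constraints is now a constant times $x_{i_1}\cdots x_{i_k}z$, for a decision variable $z$. Replace this product by $z_k$, using new variables with
$$z_1=x_{i_1}z,\qquad z_2=x_{i_2}z_1,\qquad\dots,\qquad z_k=x_{i_k}z_{k-1}.$$
Each equality is a pair of linear inequalities with coefficients affine in $x$. Since $\mathcal M$ is compact, the new variables lie in a fixed box.

Conversely, suppose iii) holds with affine maps. The minimum is attained at a vertex, which solves a nonsingular square subsystem of the constraints, including those of the box. There are finitely many subsystems. Each yields an optimal vertex on a semialgebraic set of values of $x$, and on that set $T$ is rational by Cramer's rule. ∎
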